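# Variable metric descent for nonconvex composite problems with an unknown casting function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $F:=h\circ f$ over $\mathbb R^n$, with $h$ convex and $F$ bounded below. We assume that $f'$ is globally bounded and Lipschitz, on the scale set by $h$, in an *unknown* inner product norm lying within a factor $\kappa$ of the standard one. If this norm were known, $(F(x_0)-\inf F)/\varepsilon$ steps would give $\varepsilon$-stationarity in it. We construct a randomized method of BFGS type that does so with $O(\ell\,(F(x_0)-\inf F)/\varepsilon)$ evaluations of $f$ and $f'$, plus a term polynomial in $n$, $\ln\kappa$ and $\ell$. Here $\ell$ is logarithmic in $1/\varepsilon$ and in the bound on $f'$. Thus the leading term is free of both the dimension and the scaling of the variables. The main tool is a secant vector which has, for nonconvex functions, the property that gradient differences have for convex ones. Other norms are also treated.

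*Key words:* Casting Functions, Variable Metric Methods, Affine Invariance, Evaluation Complexity, Secant Vectors.

## 1. Introduction

This paper is concerned with the cost of locating approximately stationary points of

$$F=h\circ f, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R^m$ is differentiable and $h:\mathbb R^m\to\mathbb R$ is convex. Burke [1], building on Fletcher [8], unified the descent methods for (1.1) by obtaining each search direction from the convex subproblem

$$\min_d\; h(f(x)+f'(x)d)+\rho(d).$$

The *casting function* $\rho$ is left to the user, and the choice matters. If $\rho$ majorizes the linearization error, then $(F(x_0)-\inf F)/\varepsilon$ steps suffice to reach a point where the subproblem predicts a decrease of at most $\varepsilon$. If the right choice is the squared norm $\frac12\|d\|^2$, but we know only that $\|\cdot\|$ is within a factor $\kappa$ of the standard norm, then the same argument gives a bound $\kappa^4$ times larger. We ask whether a method can find the right casting function for itself.

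For smooth convex functions an answer is contained in Powell's analysis of the BFGS method [17], which was sharpened by Byrd and Nocedal [2]. That analysis is affine invariant, and it uses convexity through the inequality $\|y\|_*^2\le\langle y,d\rangle$ for the gradient difference $y$ along a step $d$. Without convexity the inequality is false, and the method can fail (Dai [5], Mascarenhas [14]). Safeguards such as that of Li and Fukushima [12] restore convergence, but they refer to a fixed norm. Kunstner, Portella, Schmidt and Harvey [11] compete with the best diagonal metric up to a factor $O(\sqrt n)$ for strongly convex functions. Gao, Chu, Ye and Udell [9] compete asymptotically with the best metric for convex functions by online learning. For (1.1), the complexity bounds of Cartis, Gould and Toint [4] and of Drusvyatskiy and Paquette [7] are stated in a given norm, as is the adaptive method of Matsuda and Yamashita [15]. We know of no earlier first order method, even for smooth nonconvex minimization, whose leading complexity term is that of the best metric up to a factor that is logarithmic and independent of $n$ and $\kappa$.

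We provide such a method, under the global bounds on $f'$ in Definition 2.1. In Section 2 we state the algorithm and reduce its analysis to the construction of suitable secant vectors. Sections 3 and 4 contain this construction, which is the substance of the paper. It recovers Powell's inequality without convexity at the price of a logarithm, and we show that this logarithm is needed. In Section 5 we prove the complexity bound for inner product norms. We also show that a factor $n$ suffices to compete with all admissible norms at once, and that no such factor is needed for the norms of a given finite list. Section 6 contains examples, including smooth minimization, where $f'$ need not be bounded. The additive term in our bound is of order $n^6$ up to logarithms, so the result concerns complexity and is not offered as a practical method.

We use the following notation.

- $|\cdot|$ is the standard Euclidean norm, and $\|\cdot\|_*$ is the dual of a norm $\|\cdot\|$.
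- For $H$ positive definite, $\|d\|_H:=\langle d,Hd\rangle^{1/2}$.
- A norm is *$D$-Euclidean* if $\|\cdot\|_H\le\|\cdot\|\le D\|\cdot\|_H$ for some $H$. By John's theorem every norm on $\mathbb R^n$ is $\sqrt n$-Euclidean.
- For $\varphi:\mathbb R^n\to\mathbb R$, $R\varphi(x,d):=\varphi(x+d)-\varphi(x)-\varphi'(x)d$.
- $F_*:=\inf F$, and $\gamma$ is the standard normal density on $\mathbb R$.
- $C,C_0,C_1$ and the constants in $O(\cdot)$ are absolute. The value of $C$ may change from line to line.
- An *evaluation* returns the value and derivative of a function at one point. Operations on $h$ are not counted.

## 2. The model algorithm

Fix $\kappa\ge2$ and $G>0$, and let $U:=\bigcup_w\partial h(w)$.

**2.1 Definition.** A norm $\|\cdot\|$ is *admissible* for a differentiable function $\varphi:\mathbb R^n\to\mathbb R$ if, for all $x$ and $d$,

- (a) $|R\varphi(x,d)|\le\frac12\|d\|^2$,
- (b) $|\varphi'(x)d|\le G\|d\|$,
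- (c) $\kappa^{-1}|d|\le\|d\|\le\kappa|d|$.

It is admissible for $F$ if it is admissible for $\langle u,f\rangle$ for every $u\in U$.

We assume throughout that $F_*>-\infty$ and that $F$ has an admissible norm. For example, such a norm exists, for suitable $\kappa$ and $G$, when $h$, $f$ and $f'$ are Lipschitz. A linear change of variables affects only condition (c). By (a), both functions $s\mapsto\pm\varphi(x+sd)+\frac12s^2\|d\|^2$ are convex.

Following [1], set

$$\Delta(d;x):=h(f(x)+f'(x)d)-F(x),\qquad \Delta(x,\rho):=\inf_d\{\Delta(d;x)+\rho(d)\}.$$

We call $x$ *$\varepsilon$-stationary for* $\|\cdot\|$ if $\Delta(x,\frac12\|\cdot\|^2)\ge-\varepsilon$. When $h$ is the identity, this says that $\frac12\|\nabla f(x)\|_*^2\le\varepsilon$. The subgradient inequality gives

$$F(x+d)-F(x)-\Delta(d;x)\le R\langle u,f\rangle(x,d)\quad\text{for } u\in\partial h(f(x+d)). \tag{2.2}$$

Hence the casting function $\rho=\frac12\|\cdot\|^2$ of an admissible norm majorizes the linearization error. This yields the bound $(F(x_0)-F_*)/\varepsilon$ with which we wish to compete.

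**2.3 Algorithm.** The data are $x=x_0$, $\delta\in(0,\varepsilon]$, a positive definite matrix $B=B_0$ and an integer $K$.

1. If $T(x):=\{d:\Delta(d;x)\le-\delta\}$ is empty, stop and return $x$ alone. Otherwise let $d$ minimize $\langle d,Bd\rangle$ over $T(x)$.
2. (*Descent step.*) If $F(x+d)\le F(x)-\delta/2$, replace $x$ by $x+d$ and go to 1.
3. (*Null step.*) Otherwise record $x$, and choose a *secant vector* $y$ with $\langle y,d\rangle=1$. With $\beta:=\langle d,Bd\rangle$, $a:=Bd/\beta$ and $\mu:=\min(\beta,1)$, replace $B$ by
$$B^+:=B-\mu\,aa^{\mathrm T}+yy^{\mathrm T}.$$
If $K$ null steps have been made, stop and return the $K$ recorded points, counted with multiplicity. Otherwise go to 1.

For $\beta\le1$ this is the BFGS update. The matrix $B-\beta aa^{\mathrm T}$ is positive semidefinite with kernel $\mathbb Rd$, so $B^+$ is positive definite. We put $\alpha:=\delta^2/(2\varepsilon)$.

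**2.4 Lemma.** *If $x$ is not $\varepsilon$-stationary for $\|\cdot\|$, then some $d^*\in T(x)$ satisfies $\|d^*\|^2\le\alpha$.*

**Proof.** Choose $v$ with $\Delta(v;x)<-(\varepsilon+\frac12\|v\|^2)$, and let $d^*:=\delta v/(\varepsilon+\frac12\|v\|^2)$. Since $\Delta(\cdot;x)$ is convex and vanishes at $0$, we have $d^*\in T(x)$. The bound follows from $\varepsilon+\frac12\|v\|^2\ge\sqrt{2\varepsilon}\,\|v\|$. □

The next result uses the potential function of Byrd and Nocedal [2].

**2.5 Theorem.** *Let $D\ge1$, $B_0:=(\alpha D^2\kappa^2)^{-1}I$ and $K:=\lceil20n\ln(D^2\kappa^4)\rceil$. Algorithm 2.3 makes at most $2(F(x_0)-F_*)/\delta$ descent steps. Let $\|\cdot\|$ be a $D$-Euclidean norm satisfying 2.1(c), and suppose that every secant vector satisfies*

$$\|y\|_*^2\le1/(20\alpha D^2). \tag{2.6}$$

*Then at least nine tenths of the returned points are $\varepsilon$-stationary for $\|\cdot\|$.*

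**Proof.** The first assertion is clear, and Lemma 2.4 covers termination in Step 1. Choose $H$ with $\|\cdot\|_H\le\|\cdot\|\le D\|\cdot\|_H$, and set

$$P:=\alpha H^{-1},\qquad \Theta(B):=\operatorname{tr}(BP)-\ln\det(BP)-n\ge0.$$

The eigenvalues of $B_0P$ lie in $[D^{-2}\kappa^{-4},1]$, so $\Theta(B_0)\le K/20$.

Consider a null step. We have $\langle a,B^{-1}a\rangle=\langle a,B^{-1}y\rangle=1/\beta$, and $\langle y,B^{-1}y\rangle\ge1/\beta$ by the Cauchy–Schwarz inequality. Therefore

$$\frac{\det B^+}{\det B}=\Big(1-\frac\mu\beta\Big)\big(1+\langle y,B^{-1}y\rangle\big)+\frac\mu{\beta^2}\ge\frac1\mu .$$

By (2.6), $\langle y,Py\rangle\le1/20$. Thus

$$\Theta(B^+)-\Theta(B)\le\tfrac1{20}-\mu\langle a,Pa\rangle+\ln\mu\le\tfrac1{20}.$$

Suppose that $x$ is not $\varepsilon$-stationary, and take $d^*$ from Lemma 2.4. The optimality of $d$ gives $\langle a,d^*\rangle\ge1$, whence $\langle a,Pa\rangle\ge1$. As $\ln\mu-\mu\le-1$, the change in $\Theta$ is then at most $\frac1{20}-1$. Summing over the null steps, we find that at most $\Theta(B_0)+K/20\le K/10$ of them occur at such points. □

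It remains to obtain (2.6) without knowing the norm. A gradient difference will not do, since for a nonconvex function its dual norm is not controlled by the curvature along $d$. In fact (2.6) restricts the function along lines that the algorithm cannot identify. We reach all of these lines at once by sampling.

## 3. Gaussian inflation

We shall enlarge a Gaussian distribution, centred at a point where a given function is large, for as long as the mean of the function can be maintained. When no further enlargement is possible, the covariance carries information about the norm. A related identity, between the inverse covariance and an averaged Hessian, is familiar from Gaussian variational approximation [16].

Set $\tau:=10^{-3}$, and write $\bar s:=\min\{\max(s,0),1+2\tau\}$. The first lemma shows that this truncation does little harm to semiconvexity.

**3.1 Lemma.** *There is a constant $C_1\ge1$ with the following property. Let $\psi(s)+\frac12ks^2$ be convex on $\mathbb R$, where $k\ge0$. Let $Z$ be standard normal, and put $\pi:=\mathbb P\{\psi(Z)>1+\tau\}$. Then*

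$$\mathbb E[\bar\psi(Z)(Z^2-1)]\ge-C_1(k+\sqrt\pi).$$

**Proof.** The left side is at least $-2$, so we may assume that $k\le\tau$ and $\pi<\gamma(3)$. Take any $r\ge2$ with $\gamma(r+1)>\pi$.

Suppose that $\psi(s_0)>1+2\tau$ for some $|s_0|\le r$. For some $c$ we have $\psi(s)\ge\psi(s_0)+c(s-s_0)-\frac12k(s-s_0)^2$ for all $s$. Hence $\psi>1+\tau$ on a unit interval with endpoint $s_0$. This interval has probability at least $\gamma(r+1)$, a contradiction. Therefore $\bar\psi=\max(\psi,0)$ on $[-r,r]$, and $\bar\psi(s)+\frac12ks^2$ is convex there.

Choose a smooth $\omega:\mathbb R\to[0,1]$ that is supported in $(-r,r)$, equals $1$ on $[1-r,r-1]$, and has $|\omega'|+|\omega''|\le C$. Then $\int\bar\psi\,(\omega\gamma)''\ge-k$, while

$$\Big|\int\bar\psi\,((1-\omega)\gamma)''\Big|\le C\int_{|s|\ge r-1}(1+s^2)\gamma(s)\,ds\le C\sqrt{\gamma(r+1)}.$$

Now use $\gamma''(s)=(s^2-1)\gamma(s)$, and let $\gamma(r+1)$ decrease to $\pi$. □

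Let $\psi:\mathbb R^n\to\mathbb R$ be continuous with $\psi(0)=1$, and let $b\in\mathbb R^n$ satisfy $|b|\ge1/(2\kappa)$. Call a norm *compatible* if it satisfies 2.1(c) and $s\mapsto\psi(\zeta+sv)+4s^2\|v\|^2$ is convex for all $\zeta$ and $v$. Call a point $\zeta$ *improving* if

$$\psi(\zeta)>1+\tau\qquad\text{or}\qquad\min_{0\le i\le3}\psi(\zeta+ib)\ge\tfrac34 .$$

**3.2 Theorem.** *Suppose that a compatible norm exists, and let $p\in(0,1)$. There is a randomized procedure, using $O(n^5\ln^5(n\kappa/p))$ values of $\psi$, that returns either an improving point or a vector $w$ with $\langle w,b\rangle=1$. With probability at least $1-p$, it returns either an improving point or a $w$ such that $\|w\|_*\le C$ for every compatible norm.*

**Proof.** *The procedure.* Set

$$A:=\frac{16n\kappa^4}\tau,\quad L:=4\ln(2A),\quad\lambda:=\frac\tau{4nL},\quad\theta:=\frac\tau{100},\quad\pi_0:=\frac{\lambda^2}{C_1^2},\quad s_0^2:=\frac\tau{8n\kappa^2}.$$

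Let $Z$ be standard normal in $\mathbb R^n$. For a positive definite $S$, write $W:=S^{1/2}$ and define

$$\sigma^2:=\frac1{\langle b,S^{-1}b\rangle},\qquad w:=\sigma^2S^{-1}b,\qquad\Psi(S):=\mathbb E\bar\psi(WZ)+\theta\sigma^2,$$

$$M:=\tfrac12\mathbb E[\bar\psi(WZ)(ZZ^{\mathrm T}-I)]+\theta\,Www^{\mathrm T}W.$$

Note that $\langle w,b\rangle=1$ and $|Ww|=\sigma$. Starting from $S=s_0^2I$, repeat the following.

1. Draw $N$ independent copies of $Z$. If one of the points $WZ$ is improving, return it.
2. Form $\hat M$ by replacing the expectation in $M$ with the sample mean. If the largest eigenvalue of $\hat M-\kappa^{-2}S$ is less than $-2\lambda$, return $w$.
3. Otherwise let $e$ be a unit eigenvector for this eigenvalue, and replace $S$ by $S^+:=S+\lambda Wee^{\mathrm T}W$.

If more than $nL/\lambda$ replacements are made, return $b/|b|^2$.

Call an iteration *accurate* if $\hat M$ is within $\lambda$ of $M$ in operator norm, and if Step 1 finds an improving point whenever $\mathbb P\{WZ\text{ is improving}\}>\pi_0$. For unit $e$, the variables $\bar\psi(WZ)(\langle Z,e\rangle^2-1)$ are uniformly subexponential. By Bernstein's inequality and a $\frac14$-net of the sphere [19, Sections 2.8 and 4.4], the choice

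$$N=\lceil C\lambda^{-2}(n+\ln(nL/(\lambda p)))\rceil$$

makes all iterations accurate with probability at least $1-p$. It also gives the stated number of values. Assume from now on that all iterations are accurate and that no improving point is returned. Then at every iteration

$$\mathbb P\{WZ\text{ is improving}\}\le\pi_0. \tag{3.3}$$

*The first iteration.* Compatibility gives $\psi(v)+\psi(-v)\ge2-8\kappa^2|v|^2$. Hence $\bar\psi(v)\ge1-\tau-8\kappa^2|v|^2$ unless $-v$ is improving. By (3.3) and symmetry, $\Psi\ge1-2\tau-\pi_0\ge1-3\tau$ initially. Also $\sigma^2=s_0^2/|b|^2\le1$.

*One replacement.* Suppose that $\sigma^2\le200$, so that $\theta\sigma^2\le2\tau$ and $\langle e,Me\rangle\le1$. The Sherman–Morrison formula gives

$$\sigma^2+\frac\lambda{1+\lambda}\langle w,We\rangle^2\le(\sigma^+)^2\le(1+\lambda)\sigma^2.$$

Passing to $S^+$ amounts to raising the variance of $\langle Z,e\rangle$ from $1$ to $1+\lambda$. By the heat equation and Taylor's formula, the new density of this variable differs from $\gamma+\frac12\lambda\gamma''$ by at most $\frac18\lambda^2\int|\gamma''''|\le0.62\lambda^2$ in $L^1$. Consequently

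$$\Psi(S^+)\ge\Psi(S)+\lambda\langle e,Me\rangle-\lambda^2.$$

The choice of $e$ ensures that $\langle e,Me\rangle\ge\kappa^{-2}|We|^2-3\lambda$. Therefore

$$\Psi(S^+)\ge\Psi(S)-4\lambda^2,\qquad|We|^2\le2\kappa^2. \tag{3.4}$$

*The number of replacements.* Suppose that $k\ge1$ replacements have been made, each with $\sigma^2\le200$. Then $\det S=s_0^{2n}(1+\lambda)^k$ and $\operatorname{tr}S\le ns_0^2+2k\lambda\kappa^2$. With $X:=k\lambda/n$, the arithmetic–geometric mean inequality yields $\exp(X/2)\le1+AX$. Since $\exp(X/2)-1\ge\frac12X\exp(X/4)$, we obtain $X\le L$. Thus $k\le nL/\lambda$, and by (3.4)

$$\Psi(S)\ge1-3\tau-4\lambda nL=1-4\tau.$$

*The bound on $\sigma$.* We show by induction that $\sigma^2\le200$ throughout. If this holds up to the current iteration, then $\mathbb E\bar\psi(WZ)\ge1-6\tau$. Markov's inequality applied to $1+2\tau-\bar\psi$ gives $\mathbb P\{\psi(WZ)<\frac34\}\le32\tau$. The laws of $WZ$ and $WZ+ib$ are within $i/(2\sigma)$ in total variation. Hence

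$$\mathbb P\{WZ\text{ is improving}\}\ge1-128\tau-3/\sigma.$$

By (3.3) this forces $\sigma<10$, and so $(\sigma^+)^2\le200$. It follows that the procedure stops in Step 2.

*The conclusion.* At termination, $\kappa^{-2}S-\lambda I-M$ is positive semidefinite. Fix a compatible norm and a unit vector $e$, and put $v:=We$. Condition on the component of $Z$ orthogonal to $e$, and apply Lemma 3.1 with $k=8\|v\|^2$. Jensen's inequality and (3.3) give

$$\tfrac12\mathbb E[\bar\psi(WZ)(\langle Z,e\rangle^2-1)]\ge-4C_1\|v\|^2-\tfrac12C_1\sqrt{\pi_0}.$$

Since $C_1\sqrt{\pi_0}=\lambda$, we deduce that

$$\theta\langle w,v\rangle^2\le\kappa^{-2}|v|^2-\lambda+4C_1\|v\|^2+\tfrac12\lambda\le(1+4C_1)\|v\|^2.$$

The vector $v$ can have any direction, so $\|w\|_*^2\le(1+4C_1)/\theta$. □

**Remark.** The term $\theta\sigma^2$ rewards spreading along $b$ with a weight that does not depend on $n$, and this is why the bound on $w$ is dimension free. Its role resembles that of the concave penalty in the method of Ishii and Lions [10].

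## 4. Secant vectors

We now prove the substitute for Powell's inequality.

**4.1 Theorem.** *Let $\varphi$ have an admissible norm, let $R\varphi(x,d)\ge r>0$, and let $p\in(0,1)$. Put $\ell_r:=\ln(2+G^2/r)$. There is a randomized procedure that uses $O(n^5(\ln(n\kappa/p)+\ell_r)^6)$ evaluations of $\varphi$ and returns $y$ with $\langle y,d\rangle=1$. With probability at least $1-p$,*

$$\|y\|_*^2\le C_0\,\ell_r/r\quad\text{for every norm admissible for }\varphi.$$

Replacing $\varphi$ by $\varphi(\sqrt r\,\cdot)/r$ preserves 2.1(a) and replaces $G$ by $G/\sqrt r$. We may therefore take $r=1$. If $|d|\ge\kappa$, then $y:=d/|d|^2$ has $\|y\|_*\le1$. So we assume that $|d|\le\kappa$, which implies $\|d\|\le\kappa^2$ for every admissible norm.

The proof works with the normalized third differences

$$q(z,t):=t^{-2}\big[\varphi(z)-3\varphi(z+td)+3\varphi(z+2td)-\varphi(z+3td)\big].$$

By 2.1(a), we have $|q|\le2\|d\|^2\le2\kappa^4$. The first step is an algorithmic form of Marchaud's inequality [13].

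**4.2 Lemma.** *Under these normalizations, $O(\ln\kappa+\ell_1)$ evaluations produce one of the following:*

- (i) *a vector $y$ with $\langle y,d\rangle=1$ and $\|y\|_*\le8$ for every admissible norm;*
- (ii) *a pair $(z,t)$, with $t>0$, such that $q(z,t)\ge1/(C\ell_1)$.*

**Proof.** Let $E(t):=t^{-2}[\varphi(x+2td)-2\varphi(x+td)+\varphi(x)]$, so that $|E|\le\kappa^4$. Telescoping the difference quotients of $\varphi$ at $x$ gives

$$1\le R\varphi(x,d)=\tfrac12\sum_{j\ge1}2^{-j}E(2^{-j}).$$

Hence $E_0:=E(2^{-j})\ge(3/2)^{j-1}$ for some $j\ge1$, and necessarily $j=O(\ln\kappa)$. Note that $E_0\ge\max(1,j/2)$. Put $J:=j+\lceil\log_2(2+G)\rceil$ and $t_i:=2^{i-j}$, so that $t_J\ge G$.

Suppose first that $E(t_J)\ge E_0/2$. The slopes of the chords of $s\mapsto\varphi(x+sd)$ over $[0,t_J]$ and $[t_J,2t_J]$ then differ by at least $t_J/2$. One of them therefore has absolute value at least $t_J/4$. Bisect its interval, always keeping a half with this property, until the length is at most $t_J/(4\kappa^4)$. By 2.1(a), the point $z$ corresponding to the left endpoint satisfies $|\varphi'(z)d|\ge t_J/8\ge G/8$. By 2.1(b), the vector $y:=\nabla\varphi(z)/\varphi'(z)d$ satisfies (i).

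In the remaining case, $E(t)-E(2t)\ge E_0/(2J)\ge1/(C\ell_1)$ for some $t=t_i$ with $0\le i<J$. Now (ii) follows from the identity

$$E(t)-E(2t)=\tfrac34q(x,t)+\tfrac14q(x+td,t).\qquad\square$$

**Proof of Theorem 4.1.** We may assume that Lemma 4.2 has produced a pair $(z,t)$. Put $q_0:=q(z,t)$ and

$$\psi(\zeta):=q(z+t\sqrt{q_0}\,\zeta,\,t)/q_0,\qquad b:=d/\sqrt{q_0}.$$

Then $\psi(0)=1$, and $|b|\ge1/(2\kappa)$ because $q_0\le2\kappa^2|d|^2$. The absolute values of the four coefficients in $q$ sum to $8$, so every admissible norm is compatible with $\psi$. Apply Theorem 3.2.

If it returns $w$, we return $y:=w/\sqrt{q_0}$. Then $\langle y,d\rangle=1$, and $\|y\|_*^2\le C/q_0\le C_0\ell_1$ unless the procedure has failed.

If it returns an improving point $\zeta$, put $z':=z+t\sqrt{q_0}\,\zeta$. Either $q(z',t)>(1+\tau)q_0$, or $q(z'+itd,t)\ge\frac34q_0$ for $i=0,\dots,3$. In the latter case

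$$q(z',2t)=\tfrac14\sum_{i=0}^3\binom3i\,q(z'+itd,t)\ge\tfrac32q_0 .$$

In both cases we have a new pair with $q\ge(1+\tau)q_0$, and we begin again from it.

Since $q\le2\kappa^4$, there are $O(\ln\kappa+\ell_1)$ rounds. Dividing $p$ equally among them completes the proof. □

The logarithm in Theorem 4.1 cannot be removed.

**4.3 Example.** For $Q\ge10$, define on $\mathbb R^2$

$$\varphi(x):=x_1x_2\ln\frac{Q^2+|x|^2}{1+|x|^2}.$$

Differentiation shows that $|\nabla\varphi|\le CQ$, that the two pure second derivatives are bounded by $C$, and that the mixed one is bounded by $C\ln Q$. Hence both of the norms

$$C(v_1^2+v_2^2\ln^2Q)^{1/2}\quad\text{and}\quad C(v_1^2\ln^2Q+v_2^2)^{1/2}$$

are admissible, with $G=O(Q)$ and $\kappa=O(\ln Q)$. For $d:=(1,1)/\sqrt{\ln Q}$ we have $R\varphi(0,d)\ge1$. Any $y$ with $\langle y,d\rangle=1$ has a component of size at least $\frac12\sqrt{\ln Q}$. Thus $\|y\|_*^2\ge C^{-1}\ln Q$ for one of the two norms.

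## 5. Convergence

Given $\varepsilon>0$, $p\in(0,1)$ and $D\in[1,\sqrt n]$, put

$$\ell:=\ln(2+D^2G^2/\varepsilon),\qquad\Lambda:=\ell+\ln(n\kappa/p).$$

Set $\delta:=c\,\varepsilon/(D^2\ell)$, where the absolute constant $c>0$ is so small that $\delta\le\varepsilon$ and

$$20\,C_0D^2\delta\ln(2+2G^2/\delta)\le\varepsilon. \tag{5.1}$$

This is possible because the logarithm in (5.1) is $O(\ell\ln(1/c))$ for $c\le\frac12$.

At a null step, choose $u\in\partial h(f(x+d))$. By (2.2), we have $R\langle u,f\rangle(x,d)\ge\delta/2$. We take as secant vector the output of Theorem 4.1 for $\varphi=\langle u,f\rangle$ and $r=\delta/2$, with failure probability $p/K$. Our main result follows.

**5.2 Theorem.** *Let $F=h\circ f$ be bounded below and have an admissible norm. Run Algorithm 2.3 with these choices, and with $B_0$ and $K$ as in Theorem 2.5. It terminates after at most*

$$C D^2\,\ell\;\frac{F(x_0)-F_*}{\varepsilon}+Cn^6\Lambda^7$$

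*evaluations of $f$. With probability at least $1-p$ the following holds simultaneously for all $D$-Euclidean norms admissible for $F$: at least nine tenths of the returned points are $\varepsilon$-stationary for that norm.*

**Proof.** There are at most $2(F(x_0)-F_*)/\delta$ descent steps, each costing one evaluation. There are at most $K=O(n\Lambda)$ null steps, each costing $O(n^5\Lambda^6)$. With probability at least $1-p$, no call of Theorem 4.1 fails. In that event, (5.1) shows that every secant vector satisfies, for every admissible norm,

$$\|y\|_*^2\le\frac{2C_0}\delta\ln(2+2G^2/\delta)\le\frac\varepsilon{10D^2\delta^2}=\frac1{20\alpha D^2}.$$

This is (2.6), so Theorem 2.5 applies. □

**Remark.** The choice $D=1$ competes with every admissible quadratic casting function, and the first term is then invariant under linear changes of variables. The choice $D=\sqrt n$ competes with every admissible norm. A point drawn uniformly from the output is $\varepsilon$-stationary for any given such norm with probability at least $0.9(1-p)$. Apart from the convex problems in Step 1 and the subgradients of $h$, the work per evaluation consists of sampling and linear algebra of polynomial size. Even when the norm is known, the order $(F(x_0)-F_*)/\varepsilon$ cannot be improved by a bound independent of the dimension [3].

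The factor $D^2$ disappears when the norm belongs to a known list, and the length of the list enters only through its logarithm. We use Rado's centerpoint theorem [18]: given a finite family of points in $\mathbb R^n$, there is a point $d$ in their convex hull such that every closed halfspace containing $d$ contains at least a fraction $1/(n+1)$ of the family.

**5.3 Theorem.** *Let $F$ be as in Theorem 5.2, and let arbitrary norms $\|\cdot\|_1,\dots,\|\cdot\|_N$ be given. Take $D=1$ in the definitions of $\ell$, $\Lambda$ and $\delta$. There is a randomized descent method that uses at most*

$$C\ell\,\frac{F(x_0)-F_*}\varepsilon+Cn^6\big(\Lambda+\ln\ln(3N)\big)^6\ln(3N)$$

*evaluations of $f$. With probability at least $1-p$, it assigns to each $j$ for which $\|\cdot\|_j$ is admissible for $F$ a point that is $\varepsilon$-stationary for $\|\cdot\|_j$.*

**Proof.** Initially all indices are active. At the current point $x$, select for each active $j$ a vector $d_j\in T(x)$ with $\|d_j\|_j^2\le\alpha$. If there is none, assign $x$ to $j$ and deactivate $j$. This assignment is correct by Lemma 2.4. Stop when no index is active.

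Otherwise let $d$ be a centerpoint of the $d_j$. Since $T(x)$ is convex, $d\in T(x)$. If $F(x+d)\le F(x)-\delta/2$, move to $x+d$. If not, compute a secant vector $y$ as before, and deactivate every $j$ with $\langle y,d_j\rangle\ge1$.

Because $\langle y,d\rangle=1$, each null step removes at least a fraction $1/(n+1)$ of the active indices. There are therefore at most $K:=1+(n+1)\ln N$ null steps, and we allot the failure probability $p/K$ to each. If none fails, then (2.6) holds for every admissible norm. For such a norm $\langle y,d_j\rangle\le1/\sqrt{20}$, so its index is never removed at a null step. The evaluations are counted as in Theorem 5.2. □

No bound on the arithmetic work is claimed in Theorem 5.3.

## 6. Examples

### 6.1. Smooth minimization

Let $h$ be the identity, and suppose that $f(x_0)-\inf f\le\Omega$ with $\Omega$ known. Let $f$ satisfy 2.1(a) and (c) for an unknown norm $\|\cdot\|=\|\cdot\|_H$. For $f$ of class $C^2$, condition (a) says that $-H\preceq\nabla^2f\preceq H$. No bound on $\nabla f$ is needed, for the following reason.

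Let $\chi(0)=0$ and $\chi'(s):=\min\{1,\max(0,1-s/\Omega)\}$, and put $\tilde f:=\chi(f-f(x_0))$. Wherever $f\le f(x_0)+\Omega$, we have

$$\|\nabla f\|_*^2\le2(f-\inf f)\le4\Omega.$$

Along a line in a direction $v$, the derivative of $\tilde f$ is therefore bounded by $2\sqrt\Omega\,\|v\|$ and is Lipschitz with constant $5\|v\|^2$. So $\sqrt5\,\|\cdot\|$ is admissible for $\tilde f$, with $G=\sqrt\Omega$ and with $3\kappa$ in place of $\kappa$. Moreover, $\nabla\tilde f=\nabla f$ at all iterates.

Apply Theorem 5.2 with $\varepsilon=\eta^2/10$ and $p=1/10$, and draw one of the returned points at random. With probability at least $0.8$ it satisfies $\|\nabla f(x)\|_{H^{-1}}\le\eta$. The number of evaluations is

$$O\Big(\frac\Omega{\eta^2}\ln\Big(2+\frac\Omega{\eta^2}\Big)+n^6\ln^7\Big(n\kappa\Big(2+\frac\Omega{\eta^2}\Big)\Big)\Big).$$

The first term is, up to its logarithm, the bound for the gradient method preconditioned by $H$.

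### 6.2. Exact penalty functions

Let $F=f_0+\nu\sum_i\max(f_i,0)$ with $\nu>0$. A norm is admissible when it is admissible for all the Lagrangians $f_0+\sum_iu_if_i$ with $0\le u_i\le\nu$. Step 1 of Algorithm 2.3 is a convex quadratic program. Theorem 5.2 requires no constraint qualification and no definiteness of the Hessian of the Lagrangian.

### 6.3. Problems with an error bound

Suppose that, for an admissible inner product norm with casting function $\rho$ and some $\mu\in(0,1]$,

$$-\Delta(x,\rho)\ge\mu(F(x)-F_*)\quad\text{whenever }F(x)\le F(x_0).$$

For smooth $F$ this is the Polyak–Łojasiewicz inequality in the unknown metric. Its composite forms are studied in [6].

Given $\Omega\ge F(x_0)-F_*$, run the algorithm with $D=1$ and $\varepsilon_j:=2^{-j}\Omega$ for $j=1,\dots,k$, starting each run at the last iterate of the preceding one. Since $F$ never increases, a successful $j$th run ends with $F-F_*\le\varepsilon_j/\mu$. With probability at least $1-kp$ we therefore reach

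$$F-F_*\le2^{-k}\Omega/\mu\quad\text{in}\quad O\big(k(\ell/\mu+n^6\Lambda^7)\big)\text{ evaluations},$$

where $\ell$ and $\Lambda$ correspond to $\varepsilon_k$. The method does not need to know $\mu$.

### 6.4. A known norm in unknown coordinates

Let $\|\cdot\|_0$ be given, for instance the maximum norm or a spectral norm. Suppose that $\|d\|:=\|Ad\|_0$ is admissible for some unknown matrix $A$.

The matrices for which 2.1(c) holds lie in the ball of radius $\kappa$ for the operator norm from $|\cdot|$ to $\|\cdot\|_0$. They therefore have a $1/(2\kappa)$-net $A_1,\dots,A_N$, chosen among themselves, with $N\le(1+4\kappa^2)^{n^2}$. For some $j$,

$$\|d\|\le2\|A_jd\|_0\le3\|d\|\quad\text{for all }d.$$

The middle norm is admissible with $2\kappa$ in place of $\kappa$. By convexity, $\Delta(x,\rho)\ge9\Delta(x,9\rho)$ for $\rho=\frac12\|\cdot\|^2$. Hence Theorem 5.3, applied with $\varepsilon/9$, finds with probability at least $1-p$ an $\varepsilon$-stationary point for $\|\cdot\|$ among the points it assigns. It uses $O(\ell(F(x_0)-F_*)/\varepsilon)$ evaluations, plus a term polynomial in $n$ and $\Lambda$.
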